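# A DICHOTOMY FOR TOTALLY UNIMODULAR FORMULATIONS OF THE INDEPENDENT ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the persons of an independent assignment problem on a complete bipartite graph form $n$ teams, each carrying a fixed matroid $M$, and let the jobs carry the free matroid. We consider formulations of this problem by totally unimodular linear programs with arbitrary auxiliary variables, an integer right-hand side and an integer projection. If $M$ is a gammoid, $O(n^2)$ variables suffice. For every other $M$, the least possible number of variables is shown to be $2^{\Theta(n)}$.

## Introduction

Iri and Tomizawa [1] were led by electrical network theory to the "independent assignment problem", in which the matched vertices on each side of a bipartite graph must be independent in a matroid. They remarked that ordinary network flows suffice when the matroids are of transversal type. The remark applies to all gammoids, i.e. to all minors of transversal matroids.

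The converse is not evident, for a formulation with auxiliary variables need not contain anything that resembles the given matroid. For instance, the matroid of a planar graph is in general not a gammoid, and yet its spanning trees can be described by an ordinary assignment problem of linear size [2].

We shall prove the converse, and shall do so for all totally unimodular programs with integer right-hand side and integer projection. For any one matroid which is not a gammoid, the problem on $n$ copies of it requires such a program to have size $2^{\Omega(n)}$. This remains so if the program has to represent only a fraction $2^{-o(n)}$ of the assignments. Consequently, for two nontrivial classes of matroids closed under direct sums, programs of polynomial size exist precisely when all the matroids are gammoids (Theorems 1, 2 and 3 in §8).

Exponential lower bounds for general linear programs are known for certain matroid polytopes [3], [4]. Bounds of that kind cannot apply here, since Edmonds' theorem [5] describes our polytopes by $O(n^2)$ inequalities. The same is true of Grochow's method for projections of the permanent [6]. The closest earlier work is that of Fiorini and Pashkovich [7], who proposed comparing the expressive power of modelling tools and proved lower bounds for uncapacitated networks with one source and one sink. Their bounds hold already for the ordinary assignment problem, and so do not distinguish one matroid from another.

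Our §3 adapts two lemmas of [7]. The main tool is Seymour's decomposition theorem [8]. We use it around a central piece, as is done for upper bounds in [9], and we select that piece by majority, as in the theory of tangles [10]. The entropy argument of §6 is a variant of the conditioning technique of [11].

## 1. Preliminaries from Matroid Theory

For terminology and standard facts we refer to [12], [13]. A matroid is a *gammoid* if its elements are vertices of a digraph and its independent sets are those which can be linked by vertex-disjoint paths into a fixed vertex set. A *network* is a digraph with finite integer lower and upper bounds on the arcs and integer supplies at the vertices. Incidence vectors are denoted by $\chi$.

(I) Minors and direct sums of gammoids are gammoids, and so are all matroids of rank at most 1. A gammoid on $k$ elements can be presented by a digraph with $O(k^3)$ vertices [14].

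(II) Attach each element of a finite set $L$ to a vertex of a network. Consider the sets $H\subseteq L$ such that a feasible flow exists after one unit of supply is added for each element of $H$. If there are any, they are the bases of a gammoid. The same holds with demand in place of supply.

(To see this, shift the lower bounds to zero, regard each unit of the original supply as an element to be contracted, and pass to the line digraph after replacing each arc by parallel unit arcs.)

(III) The base polytope $P(M)$ of a loopless matroid on $E$ with rank function $\rho$ is defined by $x\ge0$, $x(E)=\rho(E)$ and $x(S)\le\rho(S)$ for the nonempty proper flats $S$. Its dimension is $|E|-1$ if $M$ is connected. The convex hull of the common bases of two matroids is the intersection of their base polytopes [5].

A finite family of real vectors is *unimodular* if its members have coordinates $0,\pm1$ in every basis of its span chosen from the family. The columns of a totally unimodular matrix form such a family.

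By a *joint* we mean the empty set, a single nonzero vector, or a triangle, i.e. three nonparallel vectors with $\pm\delta_1\pm\delta_2\pm\delta_3=0$. A unimodular family $Z$ *splits* along a joint $\Delta$ if $Z\cup\Delta$ is unimodular and lies in the union of two proper subspaces $W_1,W_2$ of $\operatorname{span}Z$ with $W_1\cap W_2=\operatorname{span}\Delta$.

(IV) Every integer linear dependency in a unimodular family is a sum, without cancellation, of dependencies which are supported on circuits and have coefficients $0,\pm1$.

(V) If two unimodular families contain a common joint $\Delta$ and their spans meet in $\operatorname{span}\Delta$, then their union is unimodular [15], [13, §19.4].

(VI) Let $Z$ be a unimodular family, without zero or parallel vectors, which splits along no joint. Then either $|Z|=10$, or $Z$ is the arc set of a connected digraph $G$ in one of the following two ways.

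- *Graphic case:* up to a linear isomorphism, the arc from $q$ to $p$ is the vector $\chi_p-\chi_q$.
- *Cographic case:* the restrictions of linear forms to $Z$ are exactly the circulations of $G$.

This is Seymour's theorem [8]. It may be stated for vectors because a regular matroid has only one unimodular representation, up to linear isomorphism and signs.

(VII) Let $S$ be a nonempty set of integer vectors with at most three coordinates and with sum zero. Suppose that, whenever $\beta,\beta'\in S$ and $\beta'_p>\beta_p$, there is a $q$ with $\beta'_q<\beta_q$ and $\beta+\chi_p-\chi_q\in S$. Then $S$ consists of all the integer vectors of sum zero which satisfy certain bounds on the single coordinates [16, Chapter 4].

## 2. Description of the Problem

**Definition 1.** A *formulation* of a set $\mathcal F$ of 0-1 vectors consists of a totally unimodular matrix $U$ with $N\ge1$ columns, an integer vector $b$ and an affine map $\pi$ with integer coefficients, such that

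$$\mathcal F=\{\pi(f)\mid Uf=b,\ f\ge0,\ f\text{ integer}\}.\tag{2.1}$$

We call $N$ its *size*, and the vectors $f$ in (2.1) its *solutions*.

The polyhedron $\{f\ge0\mid Uf=b\}$ is the convex hull of the solutions. Thus, for any weights, one linear program gives an optimal member of $\mathcal F$. Totally unimodular systems with inequalities, capacities or free variables can be put in this form, with a size linear in the number of their variables and inequalities. In particular, flow problems on networks and their duals are included.

Let $M$ be a matroid of rank $r$ on $E$. Take $n$ copies of $E$, called *teams* of persons, and $rn$ jobs. We denote by $\mathcal A_n(M)$ the set of matchings which cover all the jobs and a base of every team. These are the maximum independent matchings of the complete bipartite graph. Our problem is

*to determine how the least size of a formulation of $\mathcal A_n(M)$ grows with $n$.*

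Most of the work will be done on a variant. Let $M$ be connected with $r\ge2$. Take $n$ teams, $n$ further persons called *free*, and $m=(r+1)n$ jobs. Let $\Omega$ be the set of matchings, or *assignments*, which cover all the jobs, all the free persons and a base of every team. The jobs and the free persons together are called *agents*. A subfamily of $\Omega$ is *large* if it has at least $2^{-o(n)}|\Omega|$ members.

From Lemma 2 to Lemma 11 we make the following assumption.

$(*)$ *For an infinite sequence of values of $n$, some large $\mathcal F\subseteq\Omega$ has a formulation of size $N=2^{o(n)}$.*

We shall deduce that $M$ is a gammoid. All estimates $o(\cdot)$ refer to this sequence, and are uniform over the objects to which they are applied. For each $T\in\mathcal F$ we fix a solution $f_T$ with $\pi(f_T)=\chi_T$.

## 3. Linear Forms associated with the Agents

Let $A$ be the family of columns of $U$. A solution $f$ *uses* $a\in A$ if $f(a)>0$.

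**Lemma 1.** In any formulation of a nonempty set, after one variable fixed at 1 is added, every coordinate of $\pi$ agrees on the solutions with a sum $\sum_a c(a)f(a)$ whose coefficients are nonnegative integers.

*Proof:* Minimize the coordinate over the polyhedron. By total unimodularity there is an integer optimal dual solution, and its reduced costs are nonnegative integers. The coordinate equals the total reduced cost plus the minimum. The minimum is 0 or 1, and we take it as the coefficient of the new variable. ∎

We fix such expressions. Two consequences will be needed. First, forbidding some arcs amounts to deleting some columns. Second, if every column used by $f$ is used by one of $f_1,\dots,f_k$, then every arc of $\pi(f)$ belongs to one of $\pi(f_1),\dots,\pi(f_k)$.

We delete the columns used by no solution, and put $W=\operatorname{span}A$.

**Lemma 2.** For every agent $w$ there is a linear form $y_w$ on $W$, with values 0 and 1 on $A$, which has the following properties.

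(a) Every solution $f$ uses exactly one column $a_w(f)$ on which $y_w=1$, and has value 1 there. This column determines the partner of $w$. If the agents $u,v$ are partners, then $a_u(f)=a_v(f)$.

(b) A linear form which vanishes on every column where $y_w$ vanishes is a multiple of $y_w$.

*Proof:* Add the expressions of Lemma 1 over the arcs at $w$. We obtain nonnegative integers $z(a)$ with $\sum_a z(a)f(a)=1$ on the whole polyhedron. Every column is used by some solution, so $z(a)\le1$ and the polyhedron contains a strictly positive point. Hence $z$ is orthogonal to the kernel of $U$ and comes from a linear form $y_w$. A column with $z(a)=1$ appears in the expression of exactly one arc at $w$, which gives (a).

If $y$ is as in (b), then $y(a_w(f))=y(b)$ for every solution $f$. Every column with $y_w=1$ is some $a_w(f)$, so $y=y(b)\,y_w$. ∎

## 4. Large Families of Assignments

We first define a small configuration from which $M$ will be recovered. Let $E'$ be a copy of $E$ and put $L=E\cup E'$. Write $\bar d$ for the element of $E$ underlying $d\in L$, and put

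$$\mathcal H=\{H\subseteq L\mid d\mapsto\bar d\text{ maps }H\text{ bijectively onto a base of }M,\ |H\cap E'|\le1\}.\tag{4.1}$$

A *placement* consists of a team, distinct free persons $g_d$ $(d\in L)$, and distinct jobs $j_d$ $(d\in L)$ and $j_*$. For a given $H\in\mathcal H$, the placement *occurs* in $T$ if $T$ contains the arcs

$$(g_d,j_d)\ \ (d\notin H),\qquad(\bar d,j_d)\ \ (d\in H),\qquad(g_d,j_*)\ \ (d\in H\cap E'),\tag{4.2}$$

where $\bar d$ is taken in the chosen team. A *couple* consists of a free person and a job, and occurs in $T$ if it is an arc of $T$.

**Lemma 3.** Let $\mathcal B$ be a set containing a fraction $\theta$ of the couples or, with $H$ fixed, of the placements. Let $R(T)$ be the number of members of $\mathcal B$ which occur in $T$, divided by the mean over $\Omega$ of the number of all occurring couples (resp. placements). Then the fraction of $T\in\Omega$ with $|R(T)-\theta|\ge\gamma$ is at most $2\exp(-\kappa\gamma^2n)$, where $\kappa>0$ depends only on $M$. In particular, the mean of $R$ over a large family is $\theta+o(1)$.

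*Proof:* A uniform $T\in\Omega$ is obtained by choosing the bases of the teams independently and then a uniform permutation of the jobs. By symmetry, $R$ has mean $\theta$. Changing one base or transposing two jobs changes $R$ by $O(1/n)$. The inequality therefore follows from the method of bounded differences [17]. The last statement follows because $R$ is bounded by a constant. ∎

A set of agents is *closed* under $T$ if it contains both or neither of the members of every couple occurring in $T$.

**Lemma 4.** Let a large family and a list of $2^{o(n)}$ sets of agents be given. There is a $\gamma=o(1)$ such that, for at least half of the members $T$ of the family, every listed set closed under $T$ contains fewer than $\gamma m$ or more than $(1-\gamma)m$ jobs.

*Proof:* A set containing between $\gamma m$ and $(1-\gamma)m$ jobs separates at least a fraction $\gamma$ of all couples. By Lemma 3, it is closed under at most a fraction $2\exp(-\kappa\gamma^2n)$ of $\Omega$. Sum over the list, and let $\gamma$ tend to zero slowly enough. ∎

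## 5. Hub associated with a Formulation

**Definition 2.** A *hub* consists of a finite set $Z\subseteq W$ without zero or parallel vectors, a partition of $A$ into *ports* $\Pi$, and a joint $\Delta_\Pi\subseteq Z$ for each port, such that:

(H1) $A\cup Z$ is unimodular;

(H2) if vectors $t_\Pi\in\operatorname{span}\Pi$ have their sum in $\operatorname{span}Z$, then $t_\Pi\in\operatorname{span}\Delta_\Pi$ for every $\Pi$.

We write $\Pi_w(f)$ for the port containing $a_w(f)$, and say that $w$ *lies* there. We abbreviate $\Pi_w(f_T)$ to $\Pi_w(T)$. Fix a solution $f^0$. For every solution $f$, (H2) gives

$$t_\Pi(f):=\sum_{a\in\Pi}\bigl(f(a)-f^0(a)\bigr)a\in\operatorname{span}\Delta_\Pi.\tag{5.1}$$

With brackets denoting truth values, we have

$$[\Pi_w(f)=\Pi]=[\Pi_w(f^0)=\Pi]+y_w(t_\Pi(f)).\tag{5.2}$$

**Lemma 5.** Let $w_1,\dots,w_k$ be agents and $\varphi_1,\dots,\varphi_k$ real functions on the ports. Suppose that a linear form $y$ on $\operatorname{span}Z$ agrees with $\sum_i\varphi_i(\Pi)y_{w_i}$ on $\Delta_\Pi$ for every port $\Pi$. Then $y$ extends to $W$ so as to agree with this sum on $\Pi$ as well. Moreover,

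$$\sum_i\varphi_i(\Pi_{w_i}(f))=y(b)\quad\text{for every solution }f.\tag{5.3}$$

*Proof:* Write a vector of $W$ as $\sum t_\Pi$ with $t_\Pi\in\operatorname{span}\Pi$, and apply the prescribed form to each term. If the vector is in $\operatorname{span}Z$, the result is its $y$-value by (H2). Applied to the zero vector, this also shows that the extension is well defined. Evaluating it on $b=\sum f(a)a$ gives (5.3). ∎

**Lemma 6.** The restriction of $y_w$ to $Z$ has values $0,\pm1$. Unless it is zero, its support is minimal among the supports of the nonzero linear forms on $\operatorname{span}Z$.

*Proof:* By Lemma 2(b), the kernel of $y_w$ is spanned by columns. Hence $y_w$ is a coordinate form of a basis chosen from $A$, and (H1) gives the first statement.

Let $y$ be a form whose support in $Z$ is contained in that of $y_w$. By parity, $y_w$ vanishes on some member of each triangle. Therefore $y$ is a multiple of $y_w$ on each joint $\Delta_\Pi$. Extend $y$ by Lemma 5. By Lemma 2(b), the extension is a multiple of $y_w$. ∎

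**Lemma 7.** There are a hub, with $Z$ graphic or cographic, and a large family $\mathcal G\subseteq\mathcal F$ such that every port is visited by only $o(n)$ agents. Here $w$ *visits* $\Pi$ if $\Pi_w(T)=\Pi$ for some $T\in\mathcal G$.

*Proof:*

⟨1: Splitting a hub⟩ We start from the hub whose ports are the single columns, and whose $Z$ consists of the nonzero columns up to sign.

Suppose that the $Z$ of a hub splits along $\Delta$, with subspaces $W_1,W_2$. Attach the families $\Pi\cup\Delta_\Pi$ to $Z\cup\Delta$ one at a time. By (H2) and (V), the result $A\cup Z\cup\Delta$ is unimodular.

Each $\Delta_\Pi$ lies in some $W_i$, because two members of a triangle span the third. Assign $\Pi$ to one such side $i$. We form a new hub on $(Z\cup\Delta)\cap W_1$, identifying vectors equal up to sign. It keeps the ports of side 1 and unites those of side 2 into a single port with joint $\Delta$.

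To check (H2), suppose that $\sum t_\Pi\in W_1$. By the old (H2), the terms of side $i$ lie in $W_i$. The terms of side 2 therefore have their sum in $W_1\cap W_2=\operatorname{span}\Delta$, as required. A second hub is formed symmetrically.

Repeat the operation on both hubs as long as possible. If $Z$ has rank $k$, the two new ranks are less than $k$ and add up to at most $k+2$. By induction there are at most $\max\{2,4k-8\}$ final hubs, hence $O(N)$ in all.

⟨2: Choice of the hub⟩ A column which equals $a_v(f)$ for more than $m/2$ jobs $v$ prescribes their partners. It is thus used by $f_T$ for at most $|\Omega|/\lfloor m/2\rfloor!$ assignments $T$. We discard these $T$ for all such columns, and the family remains large.

For each remaining $T$, follow the splittings, always choosing a hub in whose new port at most $m/2$ jobs lie. A large family $\mathcal G$ arrives at the same final hub. For $T\in\mathcal G$, at most $m/2$ jobs lie in any port of this hub.

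⟨3: Counting the visitors⟩ Let $\Pi$ be a port, or a union of ports with a common joint $\Delta$. By Lemma 6, the forms $y_w$ have at most six different nonzero restrictions to $\Delta$. For two agents with the same restriction, the indicators of lying in $\Pi$ differ by a constant, by (5.2). So these indicators are equal or are both constant.

The agents which ever lie in $\Pi$ thus fall into at most seven classes, and the members of a class enter and leave $\Pi$ together. In particular, the set of agents lying in $\Pi$ has at most $2^7$ possible values. For the solution $f_T$, this set is closed under $T$.

Order the ports which have the same joint. Apply Lemma 4 to the possible sets for the single ports and for the unions of initial segments, and shrink $\mathcal G$ accordingly. Each port then holds fewer than $\gamma m$ jobs for every $T\in\mathcal G$. So does each initial union, by induction, since $2\gamma<1-\gamma$.

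We now unite all the ports having the same joint, which preserves (H2). A free person lies in the same port as its job, so each port holds $o(n)$ agents at a time. Since there are only seven classes, each port is visited by $o(n)$ agents.

The number of ports therefore tends to infinity. As they have distinct joints, $|Z|>10$ for large $n$, and (VI) completes the proof. ∎

We keep this hub and this $\mathcal G$. Recall that $Z$ splits along no joint, and that distinct ports have distinct joints.

## 6. Exclusion of the Cographic Case

**Lemma 8.** For large $n$, the hub is not cographic.

*Proof:* Suppose that it is cographic, with graph $G$.

⟨1: Ports as vertices⟩ A triangle $\Delta\subseteq Z$ is a minimal cut of $G$ with three arcs. If both shores contained a cycle, $Z$ would split along $\Delta$, with each $W_i$ spanned by $\Delta$ and the arcs of one shore. So one shore is a tree. Since $Z$ has no zero or parallel vectors, all degrees are at least 3, and this tree is a single vertex.

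We identify a port whose joint is a triangle with that vertex. We identify a port whose joint is one arc with a new vertex subdividing the arc.

Call an agent *stationary* if it lies in the same port in all solutions. If $w$ is not stationary, then (5.2) and Lemma 6 show that $y_w$ is the unit circulation around a cycle $C_w$, and that every port in which $w$ ever lies is a vertex of $C_w$.

⟨2: An extremal subfamily⟩ Let $\mathrm{Ent}$ denote binary entropy and $I$ mutual information. Choose a nonempty $\mathcal G'\subseteq\mathcal G$ which maximizes

$$\log_2|\mathcal G'|-\frac{3000}{n}\sum_{u\text{ free}}\mathrm{Ent}(\Pi_u),\tag{6.1}$$

where $\Pi_u=\Pi_u(T)$ with $T$ uniform in $\mathcal G'$. Each entropy is $o(n)$, so $\mathcal G'$ is large. All probabilities below refer to this $T$.

For any function $Y$ of $T$, compare $\mathcal G'$ with the subfamilies on which $Y$ is constant, and take the mean. This gives

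$$\frac{3000}{n}\sum_{u\text{ free}}I(\Pi_u;Y)\le\mathrm{Ent}(Y).\tag{6.2}$$

We shall construct a $Y$ which violates (6.2).

⟨3: Choice of three agents⟩ By Lemma 3, all but $o(n^2)$ couples occur in some member of $\mathcal G'$. A stationary agent belongs to only $o(n)$ of these, by Lemma 7. Hence only $o(n)$ agents are stationary.

Apply Lemma 3 to the couples $(u,v)$ in which $v$ visits the most probable port of $u$. They form a fraction $o(1)$ of all couples. Therefore, for all but $o(n)$ free persons $u$, every port has probability $o(1)$. For such a $u$, cut $C_u$ into four consecutive stretches $\alpha_1,\dots,\alpha_4$, each containing $\Pi_u$ with probability $1/4-o(1)$.

For $i=1,3$, let $J_i(u)$ be the set of jobs which are partners of $u$ in some $T\in\mathcal G'$ with $\Pi_u(T)\in\alpha_i$. Suppose that $|J_i(u)|<m/6$ for $k$ of these persons. The corresponding couples form a fraction at most $k/6n$, while the mean of $R$ in Lemma 3 is at least $k/5n$. Hence $k=o(n)$.

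By averaging, we can now fix nonstationary jobs $v,v'$ and a nonstationary free person $u'$ with two properties. Each of the couples $(u',v)$ and $(u',v')$ occurs in some member of $\mathcal G'$. Furthermore,

$$v\in J_1(u)\quad\text{and}\quad v'\in J_3(u)\tag{6.3}$$

for at least $n/37$ persons $u$.

Cut each of $C_v,C_{v'},C_{u'}$ into at most 2401 stretches, called *cells*, each of which either is a single vertex or has probability at most $1/1200$. A greedy division does this, since any two consecutive cells then have total probability above $1/1200$. Let $Y$ be the triple of cells in which $v,v',u'$ lie. Then $\mathrm{Ent}(Y)<34$.

⟨4: A relation among four agents⟩ Let $u$ satisfy (6.3). Partners lie in the same port, so we can form a closed walk as follows, traversing each cycle in its own direction.

- Start at a port in $\alpha_1$ which is on $C_v$.
- Follow $C_u$ through $\alpha_2$ to a port in $\alpha_3$ which is on $C_{v'}$.
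- Follow $C_{v'}$ to a port on $C_{u'}$, then $C_{u'}$ to a port on $C_v$, and then $C_v$ to the start.

Call the four junctions *corners*. The walk defines a circulation, i.e. a linear form $y$ on $\operatorname{span}Z$.

At a port which is not a corner, $y$ agrees with $\sum_w\varphi_w(\Pi)y_w$, where $w$ runs over $u,v',u',v$, and $\varphi_w(\Pi)$ is 1 or 0 according as the part of the walk on $C_w$ passes through $\Pi$ or not.

At a corner, $y$ is again some combination of these four forms. Indeed, the vertex has degree at most 3. Either the cycles through it all use the same two arcs, and then $y$ uses no other arc there, or they span all the forms on the joint.

Lemma 5 now shows that

$$\varphi_u(\Pi_u)+\varphi_{v'}(\Pi_{v'})+\varphi_{u'}(\Pi_{u'})+\varphi_v(\Pi_v)\quad\text{is constant}.\tag{6.4}$$

Each of the last three functions is constant on a cell, unless the cell has several vertices and contains a corner. So a function of $Y$ predicts $\varphi_u(\Pi_u)$ with error probability at most $12/1200$.

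On the other hand, $\varphi_u$ is 1 on $\alpha_2$ and 0 on $\alpha_4$, except at corners. Thus the event $\varphi_u(\Pi_u)=1$ has probability between $1/5$ and $4/5$. By Fano's inequality,

$$I(\Pi_u;Y)\ge0.72-0.09>1/2.$$

The left-hand side of (6.2) is therefore at least $3000/74>40$, a contradiction. ∎

## 7. Auxiliary Network associated with a Graphic Hub

From now on the hub is graphic, with graph $G$. The *terminals* of a port are the vertices of $G$ incident with its joint. If the joint is empty, we choose one arbitrary terminal.

The *auxiliary graph* has the vertices of $G$ and a *centre* $c_\Pi$ for each port. Its arcs, called *spokes*, lead from each centre to the terminals of its port. For a solution $f$, write

$$t_\Pi(f)=\sum_p\beta_{\Pi,p}(f)\chi_p,\tag{7.1}$$

where $p$ runs over the terminals. The coefficients are integers by (H1). Regarded as flows on the spokes, they form a circulation $\beta(f)$, since $\sum_\Pi t_\Pi(f)=0$.

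We extend any vertex set of $G$ by adding each centre for which it contains a majority of the terminals. When there are two terminals, a fixed one decides. At most one spoke of each port then crosses the boundary of the set, and disjoint sets remain disjoint.

By Lemma 6, the form $y_w$ is given on $Z$ by a potential $\sigma_w\chi_{X_w}$ with $\sigma_w=\pm1$. We may replace $X_w$ by its complement if we also change the sign.

**Lemma 9.** The sets $X_w$ can be chosen so that $X_u\cap X_{u'}=\emptyset$ for all but $o(n^2)$ of the pairs of free persons with $\sigma_u=\sigma_{u'}$.

*Proof:* Take two agents $w,w'$, put $X=X_w$ and $X'=X_{w'}$, and consider a port with centre $c$. Unless the same spoke crosses both boundaries, we have on the terminals

$$\chi_X\chi_{X'}=\chi_{X'}(c)\,\chi_X+\chi_X(c)\,\chi_{X'}+\text{const}.\tag{7.2}$$

In the exceptional case, $\chi_{X'}$ equals $\chi_X$ or $1-\chi_X$ on the terminals. Then (7.2) can be restored by changing only the coefficient of $\chi_{X'}$.

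Apply Lemma 5 to the potential $\chi_X\chi_{X'}$. By (5.3), the port $\Pi_{w'}(f)$ determines whether the centre of $\Pi_w(f)$ belongs to $X_{w'}$. This holds for every $w$. Hence, for each $w'$, the set

$$\{w\mid\text{the centre of }\Pi_w(T)\text{ belongs to }X_{w'}\}\tag{7.3}$$

takes only $O(N)$ values as $T$ varies, and it is closed under $T$.

By Lemma 4, there is a $T_0\in\mathcal G$ for which every set (7.3) contains $o(n)$ or $m-o(n)$ jobs. We choose between $X_{w'}$ and its complement so that the former holds. Each set (7.3) then contains $o(n)$ agents.

Together with Lemma 7, this shows that all but $o(n^2)$ pairs $u,u'$ of free persons satisfy the following under $T_0$: they lie in different ports, the centre of $\Pi_u$ is outside $X_{u'}$, and the centre of $\Pi_{u'}$ is outside $X_u$. Take such a pair with a common sign $\sigma$.

Extend the potential $\sigma\chi_{X_u}\chi_{X_{u'}}$ to a form $y$ on $W$ by Lemma 5, choosing the coefficients as follows. At an ordinary port use those of (7.2). At an exceptional port the product is either zero or equal to both factors. In the former case use the zero form. In the latter use $y_u$ or $y_{u'}$, choosing an agent which does not lie in this port under $T_0$.

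All the coefficients are nonnegative, so $y\ge0$ on $A$. Moreover, (5.3) with $f=f_{T_0}$ gives $y(b)=0$. Since every column is used by some solution, $y=0$. The potential is therefore constant on the connected graph $G$. As $X_u$ is not the whole vertex set, $X_u\cap X_{u'}=\emptyset$. ∎

The next lemma says that a port acts on the rest of the program as its spokes would, however complicated its interior may be.

**Lemma 10.** Let $\Pi$ be a port and $\Pi'\subseteq\Pi$. Let $f$ range over the nonnegative integer vectors on $\Pi$ which vanish outside $\Pi'$ and satisfy (5.1). The resulting set $S$ of vectors $(\beta_{\Pi,p}(f))_p$, if nonempty, is of the form described in (VII).

*Proof:* Let $\beta,\beta'\in S$ come from $f,f'$. As there are at most three terminals, we can write

$$\beta'-\beta=k_1\delta_1+k_2\delta_2\qquad(k_1,k_2\text{ nonnegative integers}),$$

where each $\delta_i$ that appears is a vector $\chi_p-\chi_q\in\pm\Delta_\Pi$ with $\beta'_p>\beta_p$ and $\beta'_q<\beta_q$. If both appear, then $\delta_1-\delta_2\in\pm\Delta_\Pi$.

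Apply (IV) to the dependency

$$\sum_{a\in\Pi}\bigl(f'(a)-f(a)\bigr)a-k_1\delta_1-k_2\delta_2=0.$$

No circuit of the decomposition contains both $\delta_1$ and $\delta_2$. Otherwise we would have $\delta_1+\delta_2=\sum\pm a$, where these columns together with $\delta_1$ are independent. Then $\delta_1-\delta_2=2\delta_1-\sum\pm a$ would have a coordinate 2, contrary to (H1).

So for each $i$ with $k_i>0$ there is a circuit containing $\delta_i$ alone. Adding its part on $\Pi$ to $f$ gives a nonnegative integer vector supported in $\Pi'$, whence $\beta+\delta_i\in S$. This is the hypothesis of (VII). ∎

**Lemma 11.** There is a network with distinct arcs indexed by $L$ such that the restrictions of its feasible integer flows to these arcs are exactly the vectors $\chi_H$ $(H\in\mathcal H)$.

*Proof:*

⟨1: Choice of a placement⟩ Given a placement and $H\in\mathcal H$, call $T\in\mathcal G$ *suitable* if it contains the arcs (4.2) and if

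$$j_d\text{ does not visit }\Pi_{g_d}(T)\quad\text{for every }d\in H.\tag{7.4}$$

Fix $H$ and $T\in\mathcal G$. An occurring placement is obtained by choosing the persons $g_d$ and a team with the right base, and also $j_*$ if $H\subseteq E$. The remaining jobs are then determined.

For $d\in H$, different teams give different jobs $j_d$. By Lemma 7, once the $g_d$ are chosen, only $o(n)$ teams violate (7.4). Now apply Lemma 3 to the set of placements which have no suitable $T$. Its function $R$ is $o(1)$ throughout $\mathcal G$, so this set is a fraction $o(1)$ of all placements.

At least half of the free persons have the same sign. By Lemma 9, the sets $X_{g_d}$ are pairwise disjoint for at least a fraction $2^{-|L|}-o(1)$ of the placements. We can therefore fix a placement with disjoint sets $X_{g_d}$ which has a suitable $T_H$ for every $H\in\mathcal H$. Put $f_H=f_{T_H}$.

⟨2: Restriction of the formulation⟩ Retain only the columns used by some $f_H$. By Lemma 1, a solution $f$ on these columns represents an assignment contained in $\bigcup_H T_H$. In this union:

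- the member $e$ of the chosen team is joined only to jobs $j_d$ with $\bar d=e$;
- the job $j_d$ is joined only to $g_d$ and $\bar d$;
- for $d\in E'$, the person $g_d$ is joined only to $j_d$ and $j_*$.

Consequently the set

$$H(f)=\{d\in L\mid g_d\text{ is not the partner of }j_d\}\tag{7.5}$$

belongs to $\mathcal H$. Also $H(f_H)=H$.

Call a port *red* for $d$ if it is $\Pi_{g_d}(T_H)$ for some $H\ni d$, and *blue* for $d$ if it is $\Pi_{g_d}(T_H)$ for some $H\not\ni d$. The job $j_d$ visits every blue port, so by (7.4) no port has both colours.

The column $a_{g_d}(f)$ is one of the $a_{g_d}(f_H)$, and it determines the partner of $g_d$. Hence $d\in H(f)$ if and only if $g_d$ lies in a red port. Both colours occur, so by (5.2) each coloured port has a spoke crossing the boundary of $X_{g_d}$.

⟨3: Construction of the network⟩ Bound the flow on each spoke by its least and greatest values in the circulations $\beta(f_H)$. By Lemma 10, applied port by port, every integer circulation within these bounds is $\beta(f)$ for a solution $f$ on the retained columns.

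Consider the spokes crossing the boundary of $X_{g_d}$, and measure their flows in the direction into this set. By (5.2), each such flow, multiplied by $\sigma_{g_d}$ and shifted by a constant, is the indicator that $g_d$ lies in the port of that spoke. The bounds confine these indicators to $[0,1]$, and conservation makes their sum 1.

Contract each of the disjoint sets $X_{g_d}$ to one vertex. Every feasible integer circulation of the contracted network extends to the original one. Indeed, exactly one indicator at $X_{g_d}$ equals 1, and by the choice of the bounds the same indicator equals 1 for some $f_H$. We may then copy $\beta(f_H)$ inside $X_{g_d}$, and can do so independently for each $d$.

Finally, split the vertex $X_{g_d}$ in two, giving the spokes of the red ports to one part and the remaining spokes to the other. Join the parts by a new arc $d$. After this arc is suitably oriented and its flow is shifted by a constant, it carries exactly $[d\in H(f)]$. We give it the bounds 0 and 1, and absorb the shift in the supplies. ∎

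## 8. Proof of the Dichotomy

It remains to recover $M$ from the network. The condition $|H\cap E'|\le1$ was put into (4.1) for this purpose.

**Lemma 12.** Let $M$ be connected, of rank $r\ge2$. If a network as in Lemma 11 exists, then $M$ is a gammoid.

*Proof:*

⟨1: Two gammoids⟩ Remove the arcs whose flow is constant, adjusting the supplies. No arc of $L$ is removed. The mean of the feasible integer flows is now strictly within all the bounds, so it can be perturbed around any cycle. The total flow on $L$ is always $r$. Hence there is an integer potential which rises by 1 along each arc of $L$ and is constant along every other arc.

A suitable threshold of this potential divides the vertices into two parts, joined only by a nonempty set $L_0\subseteq L$ of arcs, all in the same direction. Thus $|H\cap L_0|$ is constant on $\mathcal H$.

Replacing an element of a base by its copy shows that $L_0$ contains both or neither. Since $P(M)$ has dimension $|E|-1$, it follows that $L_0=L$.

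By (II), the two parts define gammoids $M_0,M_1$ of rank $r$ on $L$ whose common bases are the members of $\mathcal H$. They have no loops. Let $K$ be the convex hull of $\mathcal H$, and write its points as $(x,x')\in\mathbb R^E\times\mathbb R^{E'}$. Using (III) twice, we have

$$K=P(M_0)\cap P(M_1)=\{(x,x')\ge0\mid x+x'\in P(M),\ x'(E')\le1\}.\tag{8.1}$$

For the second equality, $\mathcal H$ is viewed as the set of common bases of $M$ with its elements doubled and of the matroid defined by $|H|=r$, $|H\cap E'|\le1$.

⟨2: The set $E'$ has rank 1 on one side⟩ Let $z$ be a relative interior point of $P(M)$. Near the point $((1-1/r)z,\ z/r)$, the polytope $K$ coincides with the half-space $x'(E')\le1$ of the hyperplane of coordinate sum $r$.

By (8.1), the inequality of some nonempty proper flat of $M_0$ or $M_1$ is tight at this point. It must define the same half-space, so the flat is $E'$ and has rank 1. We may suppose that this happens in $M_1$. Every flat of $M_1$ then contains $E'$ or is disjoint from it.

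⟨3: The other side represents $M$⟩ Let $\rho,\rho_1$ be the rank functions of $M,M_1$. Consider a point of $K$ such that

$$x'_e>0\ \text{ for all }e,\qquad x'(E')<1.\tag{8.2}$$

We claim that the inequality of every nonempty proper flat $S$ of $M_1$ is strict at this point. If $S\subseteq E$, then

$$x(S)<(x+x')(S)\le\rho(S)\le\rho_1(S).$$

If $S=F\cup E'$ with $F\subseteq E$, then $\rho(F)\le\rho_1(S)<r$. Take a base of $M$ with $\rho(F)$ elements in $F$, and replace one of its other elements by its copy. This member of $\mathcal H$ shows that

$$\rho_1(S)\ge\rho(F)+1>x(F)+x'(E').$$

Now let $B\subseteq E$ be a base of $M_0$. Join a point of $K$ satisfying (8.2) to $\chi_B$. The segment lies in $P(M_0)$, and all its points except $\chi_B$ satisfy (8.2). By the claim, the last point of the segment in $K$ cannot come before $\chi_B$. Thus $B$ is a base of $M$.

Conversely, every base of $M$ is a base of $M_0$. Hence $M$ is the restriction of $M_0$ to $E$, and is a gammoid. ∎

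**Theorem 1.** For every matroid $M$ which is not a gammoid, there is a $c>0$ such that, for all sufficiently large $n$, every formulation (Definition 1) of a nonempty set $\mathcal F\subseteq\mathcal A_n(M)$ has size at least

$$2^{cn}\,\frac{|\mathcal F|}{|\mathcal A_n(M)|}.$$

*Proof:* Otherwise, along some infinite sequence of values of $n$, there are sets $\mathcal F$ of density $2^{-o(n)}$ with formulations of size $2^{o(n)}$. By (I), some connected component $M'$ of $M$ is not a gammoid, and its rank is at least 2.

Divide $\mathcal A_n(M)$ into classes by fixing the following data:

- in the first $\lfloor n/2\rfloor$ teams, the arcs at the persons outside $M'$;
- in each of the next $\lfloor n/2\rfloor$ teams, the base and the arcs at all its members but the first;
- in the remaining team, if there is one, all the arcs.

Each class is obtained by forbidding arcs, and is a copy of the set $\Omega$ for $M'$ and $\lfloor n/2\rfloor$. In some class, $\mathcal F$ has at least its overall density. By Lemma 1, assumption $(*)$ holds for $M'$. Lemmas 11 and 12 then show that $M'$ is a gammoid, a contradiction. ∎

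**Theorem 2.** For a fixed matroid $M$, the least size of a formulation of $\mathcal A_n(M)$ is $O(n^2)$ if $M$ is a gammoid, and is $2^{\Theta(n)}$ otherwise.

*Proof:* If $M$ is a gammoid, attach a reversed copy of its digraph to each team and give the vertices capacity 1. The integer flows which deliver one unit to every job form the required formulation.

Otherwise, the lower bound is Theorem 1. For the upper bound, form an acyclic digraph whose vertices are the sets of $kr$ jobs $(0\le k\le n)$. From a set of $kr$ jobs, draw one arc for each way of matching a base of team $k+1$ to $r$ further jobs, and let it lead to the enlarged set. The unit flows from the empty set to the full set give a formulation of size $2^{O(n)}$. ∎

**Theorem 3.** Let $\mathcal C_1,\mathcal C_2$ be classes of matroids, each closed under isomorphism and direct sums and each containing a matroid of positive rank. Consider all bipartite graphs whose two sides carry matroids from $\mathcal C_1$ and $\mathcal C_2$, respectively. Their sets of maximum independent matchings have formulations of size polynomial in the number of vertices if and only if every member of $\mathcal C_1\cup\mathcal C_2$ is a gammoid.

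*Proof:* If both matroids are gammoids, join the digraphs provided by (I) through the bipartite graph, and take the integer flows of maximum value with unit vertex capacities.

Conversely, suppose that $M\in\mathcal C_1$, say, is not a gammoid. Put $n$ copies of $M$ on the first side. On the second side put $rn$ copies of a matroid of positive rank from $\mathcal C_2$. Choose one non-loop in each of these copies, and join all the persons to the chosen vertices only. The graph has $O(n)$ vertices, and its maximum independent matchings form $\mathcal A_n(M)$. Theorem 2 applies. ∎

**Remark 1.** A graphic matroid is a gammoid if and only if the graph has no $K_4$ minor [12]. Thus, among fixed electrical networks taken as teams, exactly the series-parallel ones admit small formulations.

The lower bound also passes to any matroid having the direct sum of $n$ copies of $M$ as a minor, since it suffices to fix and forbid some arcs. For example, assigning the branches of a spanning tree of the $k\times k$ grid to $k^2-1$ jobs requires size $2^{\Omega(k^2)}$, although the spanning trees alone have a formulation of size $O(k^2)$ [2].

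**Remark 2.** Let $M$ not be a gammoid. By Theorem 1, any collection of formulations whose sets together make up $\mathcal A_n(M)$ has total size $2^{\Omega(n)}$. Thus nothing is gained by solving many such programs and taking the best answer.

Moreover, a monotone projection of the $k\times k$ permanent onto the generating polynomial of $\mathcal A_n(M)$ gives a formulation of size at most $k^2$ (see the proof of Lemma 3.1 in [6]). Such a projection therefore needs $k=2^{\Omega(n)}$.

**Remark 3.** The integrality of $b$ and $\pi$ is used from Lemma 1 onward, and we make no claim for real data. The proof also uses the degree equations on both sides of the bipartite graph. It therefore does not decide whether spanning trees or arborescences by themselves have totally unimodular formulations of polynomial size.
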